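\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\epsilon}
\newcommand{\es}{\epsilon^*}
\newcommand{\dv}{d_\mathsf{v}}
\newcommand{\dc}{d_\mathsf{c}}
\newcommand{\FER}{P_\mathsf{f}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\mathsf T}}

\begin{document}

\title{A Cubic Converse for Peeling Decoding of Nearly Regular, Locally Tree-Like LDPC Codes Over the Binary Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound how much the waterfall performance of spatially coupled low-density parity-check codes over the binary erasure channel can be improved by coupling a regular code differently. For fixed degrees $3\le\dv<\dc$, consider any locally tree-like sequence of Tanner graphs of length $n$ whose degrees deviate from $(\dv,\dc)$ by at most $\lambda n$ in total. We prove that, at distance $\Delta$ from the MAP threshold, peeling fails with probability at least $\exp(-Cn(\lambda+\Delta)^3)$ when $\lambda+\Delta$ is small and $n$ is large. We also prove a finite-length bound for graphs with variable degree $\dv$ at least a large multiple of $\ln n$, check degrees at most $\dv/\e$, and few cycles of length at most $60$, where $\e$ is the erasure probability. For these graphs, a frame error rate $\FER\le1/2$ at a small gap $\delta$ between design rate and capacity requires $n\delta^3=\Omega(\ln(n/\FER))$. Neither bound assumes a coupling geometry. The heuristic two-wave scaling law predicts the same cubic order for a single terminated chain.
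\end{abstract}

\section{Introduction}

Spatially coupled low-density parity-check (SC-LDPC) codes~\cite{Jime99,Lent10} allow regular graphs to operate close to capacity under belief propagation (BP) decoding. Over the binary erasure channel (BEC), a small irregularity at the ends of a coupled chain raises the BP threshold essentially to the maximum-a-posteriori (MAP) threshold of the uncoupled ensemble~\cite{Kude11}. The irregularity launches decoding waves, and it costs rate.

The behavior at finite length is described by scaling laws. Building on the analysis of uncoupled ensembles in~\cite{Amra09}, Olmos and Urbanke~\cite{Olmo15} modeled the decoding of a chain by an Ornstein-Uhlenbeck process. Sokolovskii, Br\"annstr\"om, and Graell i Amat~\cite{Soko19} observed that a terminated chain fails only if both of its waves stop. Their refined law roughly squares the frame error rate (FER) of one wave and agrees well with simulations. Later work covers window decoding and limited numbers of iterations; see~\cite{Soko22} and the survey~\cite{Qiu26}. The gain from the second wave suggests creating more waves, or waves of other shapes, as is done by connecting chains~\cite{Olmo14}, by doping~\cite{Soko21}, and by coupling in several dimensions~\cite{Kasa26}. A model of one ensemble cannot tell how much such designs can gain.

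The converse that holds for all codes is quadratic: a gap $\delta$ to capacity requires length $n=\Omega(\delta^{-2})$~\cite{Poly10}. For the ordinary chain, a heuristic argument of Mondelli, Hassani, and Urbanke~\cite{Mond18} gives $n\approx\delta^{-3}$, and a proof is listed as open in~\cite{Faze18}. We are not aware of a converse beyond the quadratic one that applies to arbitrary couplings.

In this paper, we prove two cubic converses for individual Tanner graphs, assuming only that they are nearly regular and have few short cycles. The first bounds the error exponent near the MAP threshold for fixed degrees, including the degrees $(3,6)$, $(4,8)$, and $(5,10)$ studied in~\cite{Soko19}. The second holds at finite length when the degrees are at least a large multiple of $\ln n$, and shows that the scaling exponent of such codes is at least three. To the extent that the law of~\cite{Soko19} is accurate, the first result means that no rearrangement of the coupling improves the exponent of a single chain of suitable length by more than a constant factor.

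The proofs change the channel law on the few bits that the decoder is working on. Local changes of measure were used for decoders with limited iterations in~\cite{Saha08}, and along adaptive explorations in percolation in~\cite{Dewa23}. Our counting of unused checks is in the spirit of the Maxwell decoder~\cite{Meas08}. The main new ingredient is a decoder that withholds received bits from itself, which turns a shortage of unused checks into a lower bound on the probability of stopping.

\section{Preliminaries}

We consider a Tanner graph with $n$ variable nodes (VNs), $m$ check nodes (CNs), and no parallel edges. All VNs are sent over a BEC with erasure probability $\e$, and $E$ denotes the erased set. We write $\Gamma(U)$ for the set of CNs adjacent to a set $U$ of VNs. A set $U$ is a \emph{stopping set} if every CN in $\Gamma(U)$ has at least two neighbors in $U$. The peeling decoder, like BP with unlimited iterations, leaves unrecovered the largest stopping set in $E$. The FER $\FER$ is the probability that this set is nonempty. Deleting VNs from the graph, or removing erasures, can only shrink it.

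For $3\le\dv<\dc$, the fixed points of density evolution satisfy
\begin{equation}
x=\e y^{\dv-1},\qquad y=1-(1-x)^{\dc-1}.
\label{eq:de}
\end{equation}
With $y$ given by the second equation, define the potential
\begin{equation}
\Phi(x)=\frac{\dv}{\dc}\Pr\{\mathrm{Bin}(\dc,x)\ge2\}-\e y^{\dv}.
\label{eq:pot}
\end{equation}
At the largest fixed point $(x_\mathsf{s},y_\mathsf{s})$, the two terms are the densities of CNs and VNs that peeling leaves on the infinite $(\dv,\dc)$-regular tree. We denote the MAP threshold by $\es$ and use two standard facts about it~\cite{Kude11,Yedl12}. It is strictly larger than the uncoupled BP threshold $\e_\mathsf{BP}$. Moreover, at $\e=\es$ we have $\Phi\ge0$ on $[0,1]$, with equality exactly at $0$ and $x_\mathsf{s}$.

We say that a graph is \emph{$\lambda$-close to $(\dv,\dc)$-regular} if
\[
\sum_{v}|\deg v-\dv|+\sum_c|\deg c-\dc|\le\lambda n .
\]
A sequence of graphs is \emph{locally tree-like} if, for each fixed $k$, only $o(n)$ VNs lie on cycles of length at most $k$.

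\subsection{The Two-Wave Scaling Law in~\cite{Soko19}}

For a terminated chain with $L$ positions of $N$ VNs, operated at distance $\Delta$ below its threshold, the law of~\cite{Soko19} reads
\[
\FER\approx1-\Big(1+\frac{\beta-\alpha}{\mu_0}\Big)\exp\Big(-\frac{\beta-\alpha}{\mu_0}\Big).
\]
Here $\beta-\alpha$ is the duration of the steady state, which is of order $L$, and $\mu_0$ is the mean lifetime of one wave. For large $N$, $\ln\mu_0\approx\gamma^2N\Delta^2/(2\nu)$, where $\gamma$ and $\nu$ are scaling constants of the ensemble. The predicted exponent is therefore
\begin{equation}
-\frac1n\ln\FER\approx\frac{\gamma^2\Delta^2}{\nu L}.
\label{eq:law}
\end{equation}
We use~\eqref{eq:law} only for comparison.

\section{Cubic Converse}

Our first result concerns fixed degrees.

\begin{theorem}
\label{thm:fixed}
For $3\le\dv<\dc$ there are constants $c_0,C_0>0$ with the following property. Let $\lambda,\Delta\ge0$ and $0<\lambda+\Delta\le c_0$. Consider a locally tree-like sequence of graphs that are $\lambda$-close to $(\dv,\dc)$-regular, and let $\e\ge\es-\Delta$. For all large $n$, peeling leaves at least $c_0n$ bits unrecovered with probability at least
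\[
\exp\big(-C_0\,n(\lambda+\Delta)^3\big).
\]
\end{theorem}

The second result allows the gap to shrink with $n$.

\begin{theorem}
\label{thm:finite}
For $\e\in(0,1)$ there are constants $c_1,C_1>0$ with the following property. Let $n\ge C_1$ and $0<\delta\le c_1$. Suppose that all VNs have degree $\dv\ge C_1\ln n$, that all CNs have degree at most $\dv/\e$, and that $m\le(\e+\delta)n$. Suppose also that deleting at most $\delta n$ VNs removes all cycles of length at most $60$. If $\FER\le1/2$, then
\[
n\delta^3\ge c_1\ln(n/\FER).
\]
\end{theorem}

For a coupled $(\dv,\dc)$-regular code, the condition on the CN degrees says that the uncoupled design rate does not exceed capacity.

The reason for the cube is the same in both cases. With $\delta=\lambda+\Delta$ in the first case, the decoder has $O(\delta n)$ CNs to spare. In a regular graph, the boundary between the decoded and undecoded parts ties up spare CNs, so all the waves together contain $O(\delta n)$ bits. An excess erasure rate of order $\delta$ on these bits stops the waves, and it has probability $\exp(-O(\delta n\cdot\delta^2))$. In an arbitrary graph, however, the waves have no prescribed location. Section~\ref{sse:stall} deals with this difficulty. Sections~\ref{sse:fixed} and~\ref{sse:finite} then bound the size of the waves.

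\subsection{A Decoder That Withholds Received Bits}
\label{sse:stall}

We use a form of peeling that looks at channel outputs as late as possible, much like the watched-literal rule of satisfiability solvers~\cite{Mosk01}. Each VN is \emph{unread}, \emph{pending}, or \emph{cleared}. Some CNs are \emph{active}, according to a rule that depends only on the current states of the VNs.

In one move, the decoder takes the first active CN that has an uncleared neighbor and at most one pending neighbor. If this CN has unread neighbors, it \emph{reads} the first of them. That VN becomes pending if it is reported as erased, and cleared otherwise. If the CN has no unread neighbor, it clears its only pending neighbor. When no move is possible, the decoder has \emph{stalled}. Since a CN reads only when it has at most one pending neighbor, at most two of the VNs it has read are pending at any time.

The initial state may be random. We require that the initially pending VNs be erased. Given the initial state, each unread VN is independently erased with probability $\e$, \emph{marked} with probability $\sigma\in(0,1-\e)$, and neither otherwise. A marked VN is thus one that was received.

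Fix an integer $h$ and a real $A>0$, and put $u=\lceil8A/\e\rceil$. If fewer than $2h$ VNs are initially unread, we do nothing. Otherwise we run the decoder in stages, each of which starts with a fair coin toss that selects one of two modes.
\begin{itemize}
\item In an \emph{honest} stage, only erased VNs are reported as erased.
\item In a \emph{withholding} stage, marked VNs are reported as erased too. At the end of the stage, the marked VNs that are still pending are \emph{restored}, i.e., declared cleared.
\end{itemize}
A stage ends at its $u$th read, at the $h$th read of the run, or at a stall. The run ends at its $h$th read or at a stall in an honest stage.

At any time, let $S$ be the set of uncleared erased VNs and $S^+$ the set of uncleared VNs that are erased or marked. Let $S_0$ and $S_0^+$ be their initial values, and let $D$ count the pending marked VNs that CNs have cleared so far. A CN that clears a pending VN leaves $\Gamma(S^+)$ for good, and this has happened $D+|S_0|-|S|$ times. Hence
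\begin{equation}
D+|\Gamma(S^+)|-|S|\le W\triangleq|\Gamma(S_0^+)|-|S_0|.
\label{eq:budget}
\end{equation}

\begin{lemma}
\label{lem:stall}
Assume that $h\ge20u$ and that the following hold.
\begin{enumerate}
\item With probability at least $11/12$, at least $2h$ VNs are initially unread.
\item In every stalled state with at least $h$ unread VNs, the pending VNs and an independent $\e$-random subset of the unread VNs together form, with probability at least $3/4$, a stopping set of size at least $\e h/2$.
\item At the end of the run, $\Ex D\le\sigma h/100$.
\item There is a random set $F$, which may depend on the whole run, such that $\Ex|F|\le\e h/100$ and at most $A$ initially unread VNs outside $F$ are pending at any time.
\end{enumerate}
Let $p$ be the probability that peeling leaves at least $\e h/2$ bits unrecovered. If $p\le1/2$, then
\[
p\ge\frac{h}{80u}\exp\Big(-\frac{u\sigma^2}{\e(1-\e)}\Big).
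\]
\end{lemma}

\begin{IEEEproof}
At an honest stall, all pending VNs are erased and the unread VNs still have their original law. By condition~2,
\begin{equation}
p\ge\tfrac34\Pr\{\text{honest stall}\}.
\label{eq:honest}
\end{equation}
An honest stall thus has probability at most $2/3$, and the run makes $h$ reads with probability at least $1/4$.

Whether a stage stalls before its first read does not depend on its coin. Such a stage therefore ends the run with probability $1/2$, and the expected number of stages is finite. Since the coins are fair, honest and withholding stages have the same expected number $s$. Let $\rho$ be the expected total number of reads in withholding stages. Then
\begin{equation}
\rho+su\ge h/4.
\label{eq:reads}
\end{equation}

Withholding stages read $\sigma\rho$ marked VNs on average. Each is either cleared by a CN or restored. The moves within a stage depend only on the reports. Given the reports, each VN that was read in a withholding stage and is pending at its end is marked with probability $\sigma/(\e+\sigma)\le\sigma/\e$. By condition~4, the expected number of such VNs, summed over the stages, is at most $As+\Ex|F|$. Hence $\sigma\rho\le\Ex D+(\sigma/\e)(As+\Ex|F|)$, which gives $\rho\le h/50+su/8$. Together with~\eqref{eq:reads}, this yields
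\begin{equation}
su\ge h/5,\qquad\rho\le su/4.
\label{eq:srho}
\end{equation}
In particular, $s\ge4$.

Let $\ell$ be the log-likelihood ratio of the reports of a stage, withholding versus honest, and put $k=\sigma^2/(\e(1-\e))$. One report has relative entropy at most $k$. Given the past, a withholding stage therefore has $\Ex e^{-\ell}=1$, and $\Ex\ell$ is at most $k$ times its expected number of reads. The function $\ell+e^{-\ell}-1$ is nonnegative, and it exceeds $uk$ when $\ell>1+uk$. By Markov's inequality, the expected number of withholding stages with $\ell>1+uk$ is at most $\rho/u\le s/4$.

On average, at most $\rho/u\le s/4$ withholding stages make $u$ reads, and at most $1\le s/4$ make the $h$th read. So on average at least $s/4$ withholding stages end in a stall with $\ell\le1+uk$. From the same starting state, each of these report sequences is at least $e^{-1-uk}$ times as likely in an honest stage, where it also leads to a stall. A run has at most one honest stall, so
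\[
\Pr\{\text{honest stall}\}\ge e^{-1-uk}s/4.
\]
The lemma follows from~\eqref{eq:honest} and~\eqref{eq:srho}.
\end{IEEEproof}

\subsection{Converse for Fixed Degrees}
\label{sse:fixed}

In this subsection, constants depend only on $(\dv,\dc)$. We bound the size of the waves with a fractional matching that puts substantial weight on most edges of the residual graph.

Let $G^*$ be a sequence of bounded-degree graphs with $n^*$ VNs that converges locally to the $(\dv,\dc)$-regular tree. Let $E^*$ contain each VN independently with probability $\es$. Write $R_t(\cdot)$ for the set left after $t$ parallel rounds of peeling in $G^*$, and put $S^*=R_t(E^*)$.

On the subgraph formed by $E^*$ and the CNs, draw a matching with probability proportional to $z^{\#\text{unmatched nodes}}$, where $0<z\le1$. Given $E^*$, let the \emph{weight} of an edge be the probability that it is in the matching, and let $Y$ be the expected number of unmatched VNs of $E^*$. Write $w(B,U)$ for the total weight between $B$ and $U$. The weights at a CN sum to at most one. Thus, for $S\subseteq E^*$ and any set of CNs $B\supseteq\Gamma(S)$,
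\begin{equation}
|B|-|S|\ge w(B,E^*\setminus S)-Y.
\label{eq:hall}
\end{equation}

\begin{lemma}
\label{lem:weights}
For every $\eta>0$ there is $w_0>0$, depending only on $\eta$ and the degrees, with the following property. For every $\delta>0$ one can choose $z$ and $t$ so that, for large $n^*$,
\[
\Ex\big[|\Gamma(S^*)|-|S^*|\big]\le\delta n^*,\qquad\Ex Y\le\delta n^*,
\]
and the expected number of edges at $S^*$ with weight below $w_0$ is at most $\eta n^*$.
\end{lemma}

\begin{IEEEproof}
The first bound holds for large $t$ because $\Phi(x_\mathsf{s})=0$.

For fixed $z$, the marginals of the random matching are continuous under local convergence, and on the limiting tree they are given by the cavity recursion~\cite{Bord13}. In our case, an edge whose VN is in $E^*$ carries a CN-to-VN message $a$ and a VN-to-CN message $b$, with
\begin{equation}
a=\Big(z+\sum_ib_i\Big)^{-1},\qquad b=\Big(z+\sum_{j=1}^{\dv-1}a_j\Big)^{-1}.
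\label{eq:cavity}
\end{equation}
The inputs are the independent messages on the other edges, and the first sum has $\mathrm{Bin}(\dc-1,\es)$ terms. The edge has weight $ab/(1+ab)$. A node whose incoming messages sum to $\Sigma$ is unmatched with probability $z/(z+\Sigma)$. Note that $z/\dc\le a\le1/z$ and $b\ge z/\dv$. We let $z\to0$ and pass to subsequences whenever needed.

Call $\tau=\tau(z)$ a \emph{gap} if $z\ll\tau\ll1/z$ and $\Pr\{\tau/k\le a\le k\tau\}\to0$ for each fixed $k$. Every subinterval of $[z/\dc,1/z]$ whose endpoints have a diverging ratio contains a gap. To find one, split the interval on a logarithmic scale into a growing number of pieces of growing length, and take the midpoint of the least likely piece.

Given a gap, call $a$ \emph{low} if $a<\tau$, and $b$ \emph{high} if $b>1/\tau$. By~\eqref{eq:cavity}, up to events of vanishing probability, $b$ is high exactly when all its inputs are low, and $a$ is low exactly when some input is high. Hence $y=\lim\Pr\{a\text{ low}\}$ and $x=\es y^{\dv-1}$ solve~\eqref{eq:de}.

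We now count, from both sides, the weight of the edges with low $a$ and high $b$, again up to vanishing errors.
\begin{itemize}
\item These edges lie at the CNs with at least two high inputs. Such a CN is unmatched with probability at most $z\tau\to0$, and its remaining edges have $ab\to0$ in probability. It therefore contributes weight one.
\item They are also exactly the edges of the VNs of $E^*$ whose $\dv$ inputs are all low. Every other VN of $E^*$ is unmatched with probability at most $z/\tau\to0$.
\end{itemize}
Let $q$ be the limiting probability that a VN of $E^*$ is unmatched. Equating the two counts gives $\Phi(x)=-\es q$. Since $\Phi\ge0$ and gaps exist, $q=0$, which gives the bound on $\Ex Y$. It also follows that every gap has $y\in\{0,y_\mathsf{s}\}$.

Fix a small $\eta'>0$, and let $\tau_1\le\tau_2$ be the quantiles of $a$ at levels $\eta'$ and $y_\mathsf{s}-\eta'$. No gap lies between them, so $\tau_2/\tau_1$ is bounded. Also, $a\ge\tau_1$ with probability at least $1-\eta'$. There are two cases.

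If $z\tau_2$ is bounded away from zero, then so is $ab\ge az/\dv$ whenever $a\ge\tau_1$.

Otherwise we may assume that $z\tau_2\to0$. Let $\mathcal S$ be the event that the BP message from the VN to the CN stays erased forever, so that $\Pr\{\mathcal S\}=y_\mathsf{s}^{\dv-1}$. Let $\mathcal L$ be the event that all inputs of $b$ are at most $\tau_2$. Then $\Pr\{\mathcal L\}\ge y_\mathsf{s}^{\dv-1}-\dv\eta'$, and on $\mathcal L$ we have $b\ge1/((\dv+\dc)\tau_2)\gg z$. On the other hand, induction in~\eqref{eq:cavity} shows that a BP message resolved within a fixed number of iterations has $a=\Omega(1/z)$ or $b=O(z)$, according to its direction. Thus $\Pr\{\mathcal L\setminus\mathcal S\}\to0$, and hence $\Pr\{\mathcal S\setminus\mathcal L\}\le\dv\eta'+o(1)$. On $\mathcal L\cap\{a\ge\tau_1\}$, the product $ab$ is bounded away from zero.

In both cases there is $w_0>0$ such that, along a sequence $z\to0$, the probability that $\mathcal S$ holds and the weight is below $w_0$ is at most $(\dv+1)\eta'+o(1)$. As $t\to\infty$, the probability that the VN is in $S^*$ while $\mathcal S$ fails tends to zero. It remains to take $\eta'$ small in terms of $\eta$.
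\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fixed}]
Put $\delta=\lambda+\Delta$. By monotonicity we may take $\e=\es-\Delta\ge\es/2$.

\emph{Completing the graph.} Delete the VNs whose degree is not $\dv$, and then delete VNs until no CN has degree above $\dc$. This removes $O(\lambda n)$ VNs and leaves a graph $G$ with $O(\lambda n)$ unused CN sockets. Group these sockets at random into $\dv$-tuples, leaving fewer than $\dv$ over, and attach a dummy VN to each tuple.

For fixed $k$, this creates $O(1)$ cycles of length at most $k$ on average. Indeed, with $K$ unused sockets there are $O(K^j)$ candidate cycles through $j$ dummies, each present with probability $O(K^{-j})$. After discarding dummies with parallel edges, we can therefore fix completions $G^*$ that converge locally to the regular tree. Couple the erasures so that $E\subseteq E^*$. Then $\Ex|E^*\setminus E|=O(\delta n)$.

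\emph{The initial state.} Fix $\pi>0$ with $(1-\pi)\es>\e_\mathsf{BP}$, and let $H_0$ contain each VN of $G^*$ independently with probability $\pi$. Let $H$ consist of the VNs of $G$ in $H_0$ all of whose CNs have at least two neighbors in $R_t(E^*\setminus H_0)$.

Let $x'>0$ be the largest fixed point of~\eqref{eq:de} at erasure probability $(1-\pi)\es$. Two permanently erased messages into a CN keep both of their VNs unrecovered. Hence, for every $t$, a VN of $G$ with a sufficiently deep regular tree neighborhood is in $H$ with probability at least $\pi x'^{2\dv}$. Membership is a local event, so $|H|$ has variance $O_t(n)$. Thus $|H|\ge2h$ with probability tending to one, where $h=\lfloor\pi x'^{2\dv}n/8\rfloor$.

Declare $H$ unread, $(S^*\setminus H)\cap E$ pending, and all other VNs cleared. The set $H$ is determined by $H_0$ and $E^*\setminus H_0$. By monotonicity, no CN of $\Gamma(H)$ is used in the first $t$ rounds of peeling $E^*$, whatever the erasures in $H$ are. Hence $S^*\setminus H$ does not depend on those erasures, and the unread VNs have the required law. The same observation gives $S_0=S^*\cap E$ and $\Gamma(S_0^+)\subseteq\Gamma(S^*)$. We make all CNs active. At a stall, every CN with an uncleared neighbor then has two pending neighbors, so conditions~1 and~2 of Lemma~\ref{lem:stall} hold for large $n$.

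\emph{The size of the waves.} Choose a constant $\eta$ with $\dc\eta n^*\le\e h/200$, and take $w_0$, $z$, and $t$ from Lemma~\ref{lem:weights}. By~\eqref{eq:budget} and~\eqref{eq:hall}, at all times
\begin{equation}
D+w\big(\Gamma(S^+),E^*\setminus S\big)\le W+Y.
\label{eq:wave1}
\end{equation}
Since $W\le|\Gamma(S^*)|-|S^*|+|E^*\setminus E|$, the nonnegative variable $W+Y$ has mean $O(\delta n)$, uniformly in $\sigma$ and $A$. Condition~3 therefore holds with $\sigma$ a constant multiple of $\delta$.

Consider a pending VN of $H$ and the CN $c$ that read it. Then $c\in\Gamma(S^+)$. This CN has two neighbors in $S^*\setminus H$, and at most one of them was pending at the time of the read. So $c$ has an edge to $S^*\setminus S$, and this edge is counted in~\eqref{eq:wave1}.

Choose a constant $C$ with $\Pr\{W+Y>C\delta n\}\le\e h/(200n)$. On that event, let $F$ contain all VNs of $G$. Otherwise, let $F$ contain the neighbors of those CNs that have an edge to $S^*$ of weight below $w_0$. Then $\Ex|F|\le\e h/100$. Each CN accounts for at most two pending VNs, so condition~4 holds with $A=2C\delta n/w_0$.

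For small $\delta$ we have $h\ge20u$ and $\sigma<1-\e$. Since $u\sigma^2=O(n\delta^3)$, Lemma~\ref{lem:stall} gives the claim if $p\le1/2$. If $p>1/2$, the claim is immediate for large $n$.
\end{IEEEproof}

\subsection{Converse at Finite Length}
\label{sse:finite}

In this subsection, constants depend only on $\e$, and we write $d=\dv$. A local limit is no longer available, and we must rule out that channel fluctuations supply the spare CNs for a large wave. Define the \emph{margin} of a set of VNs as
\[
g(U)=|\Gamma(U)|-\e|U|.
\]
The number of erasures in $U$ fluctuates by about $|U|^{1/2}$, which is harmless if $g(U)\ge|U|^{2/3}$. This comparison is the one made by Imry and Ma for random fields~\cite{Imry75}. We first prove the converse under such a condition. We then apply it to subgraphs to show that the condition holds after a few VNs are deleted.

Call a graph \emph{admissible} if it has at most $n$ VNs, at most $n$ CNs, no isolated CN, the degrees of Theorem~\ref{thm:finite}, no cycle of length at most $60$, and $g(U)\ge|U|^{2/3}$ for all $U$. The constant $C_1$ is taken sufficiently large throughout.

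For a real function $\phi$ on the CNs, let $(J\phi)_v$ and $V_v(\phi)$ be its mean and variance over the $d$ neighbors of $v$. Put $P=\e J\T J$ and $\kappa_c=1-\e\deg(c)/d\ge0$. The matrix $P$ is positive semidefinite, has nonnegative entries, and has row sums $1-\kappa_c$. Define
\[
Q(\phi)=\phi\T(I-P)\phi=\sum_c\kappa_c\phi_c^2+\e\sum_vV_v(\phi).
\]
This is the Dirichlet form of a weighted graph on the CNs and one ground vertex, at which $\phi=0$. The weights are $P_{cc'}$ between CNs and $\kappa_c$ to the ground. In particular, $Q(B)\triangleq Q(\one_B)$ is the weight of the cut around $B$. Let $e_v$ indicate that $v$ is erased, and put $\xi=J\T(e-\e\one)$.

\begin{lemma}
\label{lem:tension}
In an admissible graph, with probability at least $1-1/(2n)$, every set $B$ of CNs satisfies
\begin{align}
|\xi\T\one_B|&\le Q(B)/4,\label{eq:noise}\\
\sum_{c\in B}\kappa_c+\sum_ve_vV_v(\one_B)&\ge Q(B)/2.\label{eq:sparse}
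\end{align}
\end{lemma}

\begin{IEEEproof}
\emph{Expansion.} The walks of length at most $30$ from a CN lie in a tree with degrees at most $d/\e$, whose spectral radius is at most $2\sqrt{d/\e}$. Hence the entries of $P^j$ are at most $(4/d)^j$ for $j\le15$. Put $K=\lfloor(d/8)^{15}\rfloor$. If $\psi$ has at most $K$ nonzero entries, then $\psi\T P^{15}\psi\le2^{-15}\|\psi\|^2$. Jensen's inequality, applied to the spectral decomposition of $P$, gives
\begin{equation}
Q(\psi)\ge\|\psi\|^2/2.
\label{eq:small}
\end{equation}

For any $B$, let $U$ be the set of VNs whose neighbors all lie in $B$. Then
\[
g(U)\le|B|-\e|U|=\sum_{c\in B}\kappa_c+\e\sum_{v\notin U}(J\one_B)_v\le d\,Q(B).
\]
If $|U|\ge|B|/2$, we use $g(U)\ge|U|^{2/3}$. Otherwise $|B|-\e|U|\ge|B|/2$. In both cases,
\begin{equation}
Q(B)\ge|B|^{2/3}/(2d).
\label{eq:large}
\end{equation}
In particular, the weighted graph is connected.

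\emph{Proof of~\eqref{eq:noise}.} Write $\xi=(I-P)\xi+P\xi$. By Hoeffding's inequality, $\|\xi\|_\infty\le1/16$ except with probability $n^{-2}$. In that case
\[
|\xi\T(I-P)\one_B|\le2\|\xi\|_\infty Q(B)\le Q(B)/8.
\]
The other term, $\xi\T P\one_B$, is a linear form in $e-\e\one$. Its coefficient vector has squared norm
\[
\e^{-1}\one_B\T P^3\one_B\le\e^{-1}\min\{|B|^2(4/d)^3,|B|\}.
\]
This is $O(d^{-3}Q(B)^2)$, by~\eqref{eq:small} if $|B|\le K$ and by~\eqref{eq:large} otherwise.

To treat all $B$ at once, we use R\"acke's theorem~\cite{Raec08} in its cut form. For a connected weighted graph on $k$ vertices, it provides a distribution on polynomially many trees whose leaves are the vertices. Each tree edge has the weight of the graph cut that it induces on the leaves. For every $B$, the expected minimum weight of a set of tree edges separating $B$ from the other leaves is $O(\ln k)$ times the weight of the graph cut around $B$.

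Root each tree at the ground vertex. A minimum separating set expresses $\one_B$ as a signed sum of the indicators of the leaf sets below its edges. Averaging over the trees, we obtain a fixed family of $n^{O(1)}$ sets $B_i$ such that every $B$ has a representation
\[
\one_B=\sum_i r_i\one_{B_i},\qquad\sum_i|r_i|Q(B_i)=O(\ln n)\,Q(B).
\]
By Hoeffding's inequality, except with probability $n^{-2}$ we have $|\xi\T P\one_{B_i}|=O(d^{-3/2}\sqrt{\ln n})\,Q(B_i)$ for all $i$. Then
\[
|\xi\T P\one_B|=O\big((d^{-1}\ln n)^{3/2}\big)Q(B)\le Q(B)/8.
\]

\emph{Proof of~\eqref{eq:sparse}.} We first show that no VN carries much of $Q$, using a level-set estimate of the kind used to bound effective resistances~\cite{Benj05}. Let $\phi_{(k)}$ be the $k$th largest entry of $|\phi|$, or zero if there are fewer than $k$ CNs. The level sets of $|\phi|$ between $\phi_{(2k)}$ and $\phi_{(k)}$ have between $k$ and $2k$ elements. The edges at the top $2k$ CNs have total weight at most $2k$. Integrating~\eqref{eq:large} over these levels and applying the Cauchy-Schwarz inequality gives
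\[
\frac{k^{2/3}}{2d}\big(\phi_{(k)}-\phi_{(2k)}\big)\le\sqrt{2kQ(\phi)}.
\]
Summing over $k=K,2K,4K,\dots$ yields $\phi_{(K)}^2=O(d^{-3})Q(\phi)$. Next, $\psi=(|\phi|-\phi_{(K)})_+$ satisfies $\|\psi\|^2\le2Q(\psi)\le2Q(\phi)$ by~\eqref{eq:small}. Hence
\begin{equation}
V_v(\phi)\le2\|\psi\|^2/d+2\phi_{(K)}^2=O(1/d)\,Q(\phi).
\label{eq:lev}
\end{equation}

We now argue as in spectral sparsification~\cite{Spie11}. Consider independent positive semidefinite $k\times k$ matrices of norm at most $R$ whose means sum to $I$. By the matrix Chernoff bound~\cite{Trop12}, their sum has an eigenvalue below $1/2$ with probability at most $ke^{-1/(8R)}$. In a basis orthonormal for $Q$, apply this to the forms $e_vV_v$ together with $d$ equal parts of the deterministic form $\sum_c\kappa_c\phi_c^2$. By~\eqref{eq:lev}, $R=O(1/d)$, so~\eqref{eq:sparse} fails with probability at most $n^{-2}$.
\end{IEEEproof}

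\begin{lemma}
\label{lem:adm}
There are $c_2,C_2>0$, independent of $C_1$, with the following property. If an admissible graph has $n'$ VNs, total margin $g\le c_2n'$, and $\FER\le1/2$, then
\[
\FER\ge c_2\,\frac{n'}{g}\exp\big(-C_2\,g^3/n'^2\big).
\]
\end{lemma}

\begin{IEEEproof}
Admissibility gives $n'\ge c_2^{-3}$. Start with all VNs unread, and take $h=\lfloor n'/2\rfloor$, $A=50g$, and $\sigma=300g/h$. For small $c_2$ we have $h\ge20u$ and $\sigma<1-\e$. Call a CN active if it has at most $d/(2\e)$ unread neighbors.

Condition~1 of Lemma~\ref{lem:stall} is clear. At a stall, each active CN has no uncleared neighbor or at least two pending ones. Each inactive CN has two erased unread neighbors, except with probability $e^{-\Omega(d)}$. A union bound and the law of large numbers give condition~2.

The erasure indicators of the neighbors of a CN, in the order in which they are read, are independent with mean $\e$. Hence, outside an event of probability $1/n$, both~\eqref{eq:noise} and~\eqref{eq:sparse} hold, and every CN with more than $d/(4\e)$ read neighbors has at least $d/8$ erasures among them. We work outside this event.

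Put $B=\Gamma(S^+)$ and
\[
\Psi=\sum_{c\in B}\kappa_c+\sum_{v\in E\setminus S}(J\one_B)_v.
\]
Since $(J\one_B)_v=1$ for $v\in S$, we have $|B|-|S|=\Psi-\xi\T\one_B$. Also $\Psi\ge Q(B)/2$ by~\eqref{eq:sparse}, so~\eqref{eq:noise} gives $|B|-|S|\ge\Psi/2$. The set of all CNs has $Q=g$, so~\eqref{eq:noise} also gives $W\le5g/4$. Now~\eqref{eq:budget} yields
\[
D+\Psi/2\le5g/4.
\]

Consider a CN that has read a currently pending VN. It lies in $B$. If $\kappa_c<1/4$, it had more than $d/(4\e)$ read neighbors at the time of the read, and at most one of them was pending. It thus has at least $d/8-1\ge d/10$ neighbors in $E\setminus S$. Whatever the value of $\kappa_c$, it contributes at least $1/10$ to $\Psi$. So there are at most $25g$ such CNs and at most $50g$ pending VNs.

Let $F$ contain all VNs on the exceptional event and be empty otherwise. Then $\Ex|F|\le1$ and $\Ex D\le5g/4+1\le3g$. Conditions~3 and~4 hold, and Lemma~\ref{lem:stall} gives the claim.
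\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:finite}]
We take $c_1\le1-\e$, so that $m\le n$. First delete at most $\delta n$ VNs to remove the short cycles. For a set $U$ of the remaining VNs, let $\FER(U)$ be the FER of the subgraph on $U\cup\Gamma(U)$. Then $\FER(U)\le\FER\le1/2$. Put $\omega=(\ln n/(20C_2))^{1/3}$, and call $U$ \emph{thin} if $g(U)<\omega|U|^{2/3}$.

Let $U$ be an inclusion-minimal thin set. We have
\[
d\le|\Gamma(U)|<|U|+\omega|U|^{2/3}.
\]
Since $d\ge2\omega^3$, this forces $|U|>d/2$. Consequently, $g(U)/|U|\le\omega(2/d)^{1/3}\le c_2$ for large $C_1$. No proper subset of $U$ is thin, and removing one VN shows that
\[
g(U)\ge\omega(|U|-1)^{2/3}-1\ge|U|^{2/3}.
\]
The subgraph on $U\cup\Gamma(U)$ is therefore admissible. Since $n$ is large, Lemma~\ref{lem:adm} gives
\begin{equation}
\FER(U)\ge\frac{c_2}{\omega}|U|^{1/3}n^{-1/20}\ge|U|^{1/3}n^{-1/10}.
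\label{eq:thin}
\end{equation}

Delete minimal thin sets $U_1,U_2,\dots$ one after another until none is left. They are disjoint, so their subgraphs fail independently, and each such failure is a frame error of the original code. Thus $\prod_i(1-\FER(U_i))\ge1/2$, which implies $\sum_i\FER(U_i)\le1$. By~\eqref{eq:thin},
\[
\sum_i|U_i|\le\Big(\sum_i|U_i|^{1/3}\Big)^3\le n^{3/10}.
\]

The set $U'$ of surviving VNs has at least $n/2$ elements and no thin subset. Hence
\[
\omega(n/2)^{2/3}\le g(U')\le m-\e|U'|\le2\delta n+n^{3/10}.
\]
This proves that $n\delta^3=\Omega(\ln n)$ and that $g(U')\le3\delta n$. Finally, the subgraph on $U'\cup\Gamma(U')$ is admissible. For $\delta\le c_2/6$, Lemma~\ref{lem:adm} applies to it and gives $\ln(1/\FER)=O(n\delta^3)$. Adding the two bounds completes the proof.
\end{IEEEproof}

\section{Comparison With the Scaling Law}

The terminated chain of~\cite{Olmo15,Soko19} has $\dv(\dv-1)N$ unused CN sockets. It is therefore $\lambda$-close to regular with $\lambda=\dv(\dv-1)/L$, which is proportional to its rate loss. Neglect the small difference between its BP threshold and $\es$, and fix the total gap $\delta=\lambda+\Delta$. The prediction~\eqref{eq:law} is then largest at $\lambda=\delta/3$, where
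\[
-\frac1n\ln\FER\approx\frac{4\gamma^2}{27\,\nu\,\dv(\dv-1)}\,\delta^3 .
\]
Theorem~\ref{thm:fixed} bounds the exponent by $C_0\delta^3$ for every locally tree-like design with the same degrees and the same small total gap. This includes large random lifts of connected, doped, and multidimensional couplings. The bound holds for each code and counts only failures of linear size, so expurgating small stopping sets does not affect it.

Theorem~\ref{thm:finite} gives the corresponding bound on the length. Suppose that its hypotheses hold with the condition on $\dv$ replaced by $\dv\ge4C_1\ln(1/\delta)$. Either $n>\delta^{-4}$ or the theorem applies, and in both cases
\[
n=\Omega\big(\delta^{-3}\ln(1/\delta)\big).
\]
For this class of graphs, this proves the converse half of the heuristic in~\cite{Mond18}, for every coupling geometry. Degrees of order $\ln(1/\delta)$ are needed in any case to approach capacity within $\delta$~\cite{Saso03}, although our constant is larger than that bound requires. Some structural assumption is necessary as well. LT codes, which are irregular and have untransmitted VNs, need only length $\delta^{-2}$ up to logarithmic factors under peeling~\cite{Luby02}.

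\section{Conclusion}

We proved cubic converses for peeling decoding of nearly regular LDPC codes with few short cycles over the BEC, asymptotically for fixed degrees and at finite length for sufficiently large logarithmic degrees. They hold for any number and shape of decoding waves. The evidence offered here that the cubic order is attained is the heuristic law of~\cite{Soko19}; we have not proved a matching upper bound on the FER, and our constants are too loose for numerical prediction. It remains open whether Theorem~\ref{thm:finite} holds for smaller degrees or without the condition on cycles.

\end{document}
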